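# How Long Must an Expert Be Followed? A Threshold for UCB in Markov Decision Processes, and Undecidability Below It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm can select among expert policies in a Markov decision process (MDP) by following each chosen expert for $T$ steps and treating the average reward as one sample. We ask which horizons $T$ give the Upper Confidence Bound (UCB) algorithm logarithmic regret. Every horizon above an explicit threshold $\tau$ does. We prove that immediately below this threshold the question is undecidable. For each $T$ there is one finite transition kernel, with four ergodic experts, on which no algorithm can tell from the reward table whether the regret is logarithmic or linear, even when $\tau\le T+\varepsilon$. For $T=1$ this is a statement about the textbook algorithm UCB1. We also show that the least horizon that works is not computable, and that the horizons that work can form any cofinite set.

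## 1 Introduction

Control policies are expensive to train, so it is attractive to keep several trained policies, or *experts*, and choose among them at run time. Mazumdar, Dong, Rúbies Royo, Tomlin and Sastry [1] proposed making this choice with UCB. The experts act on a shared state, so each inherits the consequences of its predecessor's actions. The remedy in [1] is to follow each chosen expert for a horizon long enough to dilute that inheritance.

Their analysis requires a horizon above $2K_e/\Delta_e$, where $K_e$ is a mixing constant of expert $e$ and $\Delta_e$ is its gap to the best expert. Long horizons are costly, because every mistake lasts a full horizon. In their own experiment, the preferred initial horizon is 4, while the condition asks for about 6.

This raises two questions. Which horizons actually work on a given MDP? And, given a complete description of the MDP, can we find the shortest one?

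We answer both for constant horizons. A routine refinement of [1] shows that every horizon above a threshold $\tau$ works. Our main result is that any pattern of success and failure can occur below $\tau$, and that the pattern cannot be computed from the MDP. For example, we construct MDPs in which either every horizon works or every horizon $T\le\tau$ gives linear regret, and no algorithm can distinguish the two cases.

The reason is that UCB lends the environment unbounded memory. A finite automaton can write to an expert's reward total by underpaying it once. It can compare two totals by paying everyone equally and watching which expert UCB gradually favors. These two operations are enough to simulate a counter machine.

### 1.1 Notation

We write $\mathbb N=\{1,2,\dots\}$, and $\mathbb I\{A\}$ for the indicator of $A$. Steps of the MDP and iterations of the bandit algorithm are both numbered from 0. The $T$ steps of one iteration form a *block*. A *run* is a maximal stretch of time during which the same expert is followed.

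## 2 Background

UCB1 and its finite-time analysis are due to Auer et al. [2]. We study the version for experts in MDPs from [1]. The regret bound there is logarithmic in the number of iterations when the horizons grow linearly. Under that schedule, however, one exploratory block at MDP time $t$ costs order $\sqrt t$. For constant horizons, the bound in [1] contains a linear term. The follow-up paper [3] nevertheless uses a constant horizon in its Atari experiments.

Other methods handle the state by changing the algorithm. They use regenerative cycles [4] or episodes of growing length [5]. For Markovian bandits with hidden states, Hira et al. [6] obtain logarithmic regret with a variant of UCB that is given a bound on the bias functions. Our use of bias functions in the threshold follows [5].

UCB is known to be fragile outside the independent setting. Its regret can be polynomial under autocorrelated rewards [7], and linear when rewards depend on the accumulated history of play [8, 9]. These works exhibit environments in which it fails. We show that, among finite MDPs with ergodic experts, the environments in which it fails admit no decidable description. We are not aware of an earlier result of this kind.

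Undecidability is known for planning in partially observed MDPs [10], where the difficulty comes from searching over all policies. Here the controller is fixed, and the best expert can be found by linear algebra. The closest result in spirit is that of Andrade et al. [11], who show that continuous-time replicator dynamics in matrix games are Turing complete. Our reduction is from Minsky's counter machines [12], a method that Gamarnik [13] applied to the stability of queueing systems. What is new is the realization of the counters inside the UCB statistics.

## 3 Problem Formulation and Analysis

We first state the problem and the main result. We then show how a finite automaton can compute with UCB, and finally embed that automaton in an MDP.

### 3.1 Problem Statement

Fix a constant $c\ge2$ and let $L_n=c\log n$. The controller has a finite set $\mathcal E$ of at least two experts and a horizon $T\in\mathbb N$. Let $k_e(n)$ be the number of iterations before $n$ at which $e$ was chosen. Let $S_e(n)$ be the sum of the average rewards of those blocks.

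> **Algorithm 1: UCB with horizon $T$.** For $n=0,1,2,\dots$:
>
> 1. Choose an expert $e_n$ maximizing the index
> $$I_e(n)=\frac{S_e(n)}{k_e(n)}+\sqrt{\frac{L_n}{k_e(n)}},$$
> where $I_e(n)=\infty$ if $k_e(n)=0$.
> 2. Follow $e_n$ for $T$ steps and record the average reward $R_n$.

Ties may be broken by any rule that depends only on the past and on independent randomness.

The case $c=2$, $T=1$ is UCB1. Algorithm 2 of [1] takes $c=8$ and adds $K_e/T$ to the index. This term has no effect when the experts share their mixing constants, as they will in our construction, and it is dropped in [3].

### 3.2 Environment and Expert Assumptions

As in [1], the environment is a finite MDP with rewards in $[0,1]$, and each expert $e$ induces an irreducible aperiodic chain $P_e$ on the states. Let $\mu_e$ be its stationary distribution and $\bar R^e$ its steady-state reward. We assume a unique best expert $e^*$, with steady-state reward $\bar R^*$, and put $\Delta_e=\bar R^*-\bar R^e$.

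If $\|P_e^t(s,\cdot)-\mu_e\|_1\le C_e\alpha_e^t$ for all $s$ and $t$, with $\alpha_e<1$, we put $K_e=C_e/(1-\alpha_e)$.

A *bias function* of $e$ is a solution of
$$h_e(s)=\mathbb E\big[r_t-\bar R^e+h_e(s_{t+1})\mid s_t=s,\ e\text{ is followed}\big].\tag{1}$$
It is unique up to an additive constant. Define
$$H_e=\max_s h_e(s)-\min_s h_e(s),\qquad \tau=\max_{e\ne e^*}\frac{H_e+H_{e^*}}{\Delta_e}.$$
One solution of (1) is $\sum_{t\ge0}(\mathbb E_s r_t-\bar R^e)$. Its terms have absolute value at most $C_e\alpha_e^t/2$, so $H_e\le K_e$. With common mixing constants, the hypothesis of [1] therefore implies $T>\tau$.

**Definition 1 (Sufficient horizon).** The regret is $r(n)=n\bar R^*-\sum_{m<n}R_m$. The horizon $T$ is *sufficient* if $\mathbb E[r(n)]\le C\log n$ for some $C$ and all $n\ge2$.

The ordinary regret after $nT$ steps of the MDP is $Tr(n)$, so the definition is the same on either time scale.

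### 3.3 The Threshold

**Proposition 1 (Above the threshold).** Every $T>\tau$ is sufficient. More precisely, for $n\ge2$,
$$\mathbb E[r(n)]\le\frac{H_{e^*}}T+\sum_{e\ne e^*}2\Delta_e\left(\frac{4c\log n}{\big(\Delta_e-(H_e+H_{e^*})/T\big)^2}+2\right).$$

The proof combines standard arguments from [1, 2, 5] and is given in Appendix A.

A *two-counter machine* is a finite program acting on nonnegative integers $x_1,x_2$. Each instruction has one of three forms:

- Increment $x_i$ and go to instruction $q$.
- If $x_i>0$, decrement it and go to $q$; otherwise go to $q'$.
- Halt.

On input $X$, the machine starts from $(x_1,x_2)=(X,0)$. There is a two-counter machine $Z_U$ for which it is undecidable, given $X$, whether $Z_U$ halts on $X$ [12, Chapter 14].

**Proposition 2 (Main result).** Let $Z$ be a two-counter machine and $X\ge0$ an input. Let $B\subset\mathbb N$ be a finite set with largest element $M$, and let $\varepsilon\in(0,1)$ be rational. From these one can compute an MDP with rational data and four experts, such that:

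**(a)** The states and transitions depend only on $Z$ and $B$. Each expert induces an irreducible aperiodic chain, with common mixing constants and $K_e=32M$. The steady-state rewards are $\frac12,\frac14,\frac14,\frac14$, and $M\le\tau\le M+\varepsilon$.

**(b)** If $T\in B$ and $Z$ does not halt on $X$, then surely $r(n)\ge n/4$ for all $n$.

**(c)** In every other case, $T$ is sufficient.

### 3.4 Storing Counters in the UCB Statistics

In this subsection there is no MDP, and we prescribe the block averages directly. Let $\mathcal E=\{0,1,2,3\}$ and $\lambda=1/4$.

**Definition 2 (Regular history).** A *history* is an infinite sequence of choices $e_n$ and block averages $R_n=\lambda-\gamma_n$, with $\gamma_n\ge0$, in which every $e_n$ maximizes the index. We call $\gamma_n$ the *fine*, and call iteration $n$ *neutral* if $\gamma_n=0$. The *deficit* $b_e(n)$ is the total fine imposed on $e$ before iteration $n$. Thus, for $n\ge4$,
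$$I_e(n)=\lambda+\sqrt{\frac{L_n}{k_e(n)}}-\frac{b_e(n)}{k_e(n)}.\tag{2}$$
The history is *regular* if $b_e(n)\le\sqrt{k_e(n)}$ for all $e$ and $n$.

All asymptotic estimates in this subsection are uniform over regular histories. We use an integer $n_0\ge100$ that depends only on $c$, and enlarge it finitely many times.

#### 3.4.1 Reading the deficits

We first show that UCB serves the experts almost in rotation. Balanced allocation among equally good arms is a known feature of UCB [14]. We also need the finer statement (ii).

**Proposition 3 (Rotation).** In a regular history, $k_e(n)=(1+o(1))n/4$ for every $e$. Moreover, if $e$ is chosen at a neutral iteration $n\ge n_0$, then:

**(i)** No expert is chosen three times before $e$ is chosen again. In particular, $e$ is chosen again by iteration $n+7$.

**(ii)** No expert $f$ with $b_f(n)>b_e(n)$ is chosen twice before $e$ is chosen again.

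*Proof.* Let $g$ have the largest count at iteration $n$, and let $m$ be its last choice before $n$. Then $m\ge k_g(m)=k_g(n)-1\ge n/4-1$. For large $n$ and every $f$, regularity and (2) give
$$\frac{\sqrt{L_m}-1}{\sqrt{k_f(m)}}\le I_f(m)-\lambda\le I_g(m)-\lambda\le\frac{\sqrt{L_m}}{\sqrt{k_g(m)}}.$$
Hence $k_f(n)\ge(1-L_m^{-1/2})^2(k_g(n)-1)$, which proves the first claim.

(i) Put $\sigma_n=4\sqrt{L_n}\,n^{-3/2}$. In one iteration, the growth of $L_n$ changes each index by $O(n^{-3/2})=o(\sigma_n)$. A neutral choice lowers the chosen expert's square-root term by $(1+o(1))\sigma_n$, and changes its deficit term by $O(n^{-3/2})$. A fine only lowers its index further.

Suppose (i) fails, and let $m$ be the first iteration after $n$ at which some expert $f$ is chosen for the third time. Then $m\le n+7$, and
$$I_f(m)\le I_f(n)-(2-o(1))\sigma_n<I_e(n)-(1+o(1))\sigma_n=I_e(m).$$
This contradicts the choice of $f$.

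(ii) Let $d=b_f(n)-b_e(n)>0$ and $\phi(y,z)=z^{-1/2}-(\sqrt y+\sqrt z)^{-1}$. For $j\ge n$ define
$$\ell(j)=k_e(j)-k_f(j),\qquad w(j)=\sqrt{L_j}\,\phi\big(k_e(j),k_f(j)\big)-\frac{b_f(n)}{k_f(j)},\qquad u(j)=\frac d{w(j)}.$$
We have the identity $y(y^{-1/2}-z^{-1/2})=-(y-z)\phi(y,z)$. If neither expert is fined in $[n,j)$, this identity and (2) give
$$k_e(j)\big(I_e(j)-I_f(j)\big)=d-\ell(j)w(j)=w(j)\big(u(j)-\ell(j)\big).\tag{3}$$
If only $f$ is fined, the left side is larger.

At $y,z=(1+o(1))j/4$, differentiation gives
$$\phi\sim j^{-1/2},\qquad \partial_y\phi\sim j^{-3/2},\qquad \partial_z\phi\sim-3j^{-3/2}.$$
The changes in $\sqrt{L_j}$ and in $b_f(n)/k_f(j)$ contribute only $O(j^{-3/2})$ to $w(j+1)-w(j)$. So $w(j)\sim\sqrt{L_j/j}$ is positive, and
$$u(j)\sim d\sqrt{j/L_j},\qquad u(j+1)-u(j)=\frac{u(j)}j\Big(3\,\mathbb I\{e_j=f\}-\mathbb I\{e_j=e\}+o(1)\Big).\tag{4}$$
Since $d$ is only a factor of $u$, these estimates are uniform in $d$, however small it is.

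Suppose $f$ is chosen for the second time at $m$, before $e$ is chosen again. By (i), $m\le n+6$. The interval $[n,m)$ contains exactly one choice of $e$ and one of $f$. Therefore $\ell(m)=\ell(n)$, and (4) gives $u(m)>u(n)$.

Since $e$ was chosen at $n$, (3) gives $\ell(n)\le u(n)$. Hence $\ell(m)<u(m)$, and so $I_e(m)>I_f(m)$. This is a contradiction. ∎

Equation (3) says that the lead $\ell$ of $e$ over $f$ chases a slowly rising target $u$. We use this both to compare deficits and to measure long stretches of time.

Call an expert *active* at $n$ if its last choice before $n$ was at a neutral iteration numbered at least $n_0$.

**Proposition 4 (Races).** In a regular history, suppose that all four experts are active at $n$ and that all iterations from $n$ on are neutral. Suppose $d=b_f(n)-b_e(n)>0$, and let $\ell=k_e-k_f$. Then:

**(i)** $\ell(j)\ge\ell(n)-1$ for all $j\ge n$, and $\ell(j)\to\infty$.

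**(ii)** If $d\le1$, $m\ge n$ and $\ell(m)\ge\ell(n)+7$, then $\sqrt{k_g(m)}\ge\sqrt{k_g(n)}+1$ for every expert $g$.

*Proof.* By Proposition 3(ii), any two choices of $f$ from $n$ on are separated by a choice of $e$. This gives the lower bound on $\ell$.

By (4), for $j\ge n$,
$$|u(j+1)-u(j)|\le\frac{8d}{\sqrt{jL_j}}.\tag{5}$$
The right side is $o(1)$, because $d\le\sqrt j$.

By Proposition 3(i), every expert is chosen in any seven consecutive iterations from $n$ on. Given $j\ge n$, let $j'\in[j,j+6]$ be the next choice of $e$. Then $\ell(j)-2\le\ell(j')\le u(j')=u(j)+o(1)$. Using the next choice of $f$ in the same way gives $\ell(j)+2\ge u(j)-o(1)$. For large $n_0$ we conclude that
$$|\ell(j)-u(j)|\le3\qquad(j\ge n).$$
Since $u(j)\to\infty$, part (i) follows.

Under the hypotheses of (ii), $u(m)-u(n)\ge1$. For $d\le1$ and large $n_0$, the right side of (5) is at most $(\sqrt{j+1}-\sqrt j)/14$. Hence $\sqrt m-\sqrt n\ge14$. Each $g$ is chosen at least $(m-n)/7-1$ times in $[n,m)$, so
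$$\sqrt{k_g(m)}-\sqrt{k_g(n)}\ge\frac{(m-n)/7-1}{\sqrt m+\sqrt n}\ge1.\qquad∎$$

We now fix $n_0$, large enough that also, for all $n\ge n_0$ and in every regular history,
$$\sqrt{\frac{L_n}{k_0(n)}}\le\frac1{16},\qquad \frac c{2\sqrt{L_n}}<\frac1{32},\qquad \sqrt n\,(3072L_n+2)\le\frac n{16}.\tag{6}$$

#### 3.4.2 Simulating the machine

Set
$$n_1=4n_0M^2,\qquad \eta=\varepsilon n_1^{-2},\qquad \delta=\frac{\eta}{2X+4}.$$
We describe a finite automaton, the *referee*, which reads $e_n$ and outputs $\gamma_n$. It outputs 0 unless stated otherwise. Between instructions of $Z$, it will maintain
$$b_3-b_1=(2x_1+1)\delta,\qquad b_3-b_2=(2x_2+1)\delta,\qquad b_0-b_3=3\delta.\tag{7}$$

> **Algorithm 2: The referee.**
>
> **Start.** In the first four iterations, fine experts $0,1,2,3$ by $(2X+4)\delta$, $0$, $2X\delta$ and $(2X+1)\delta$ respectively. Wait until iteration $n_1$. Then execute $Z$ with the following routines.
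>
> **Race$(e,f)$.** Wait until one of $e,f$ has been chosen seven more times than the other since the call. Return that expert.
>
> **Fine$(e)$.** Call Race$(3,0)$. Wait for an iteration $n$ with $e_n=e\ne e_{n-1}$, and output the fine $2\delta$ there. Wait until $e$ has been chosen once more.
>
> **Increment $x_i$.** Call Fine$(0)$, Fine$(3)$ and Fine$(3-i)$, in this order.
>
> **Test and decrement $x_i$.** Call Fine$(i)$, then Race$(i,3)$. If $i$ wins, take the nonzero branch. Otherwise call Increment $x_i$ and take the zero branch.
>
> **Halt.** Stop, and output 0 from then on.

Every fine is at most $\eta$. The referee has finitely many states, and $X$ and $\varepsilon$ affect only the numerical values of its outputs. The race inside Fine serves as a pause, which keeps the history regular.

**Proposition 5 (Simulation).** Let Algorithm 1 receive the block averages $\lambda-\gamma_n$ produced by the referee. However ties are broken:

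**(i)** The history is regular.

**(ii)** The referee executes $Z$ correctly, and stops if and only if $Z$ halts on $X$.

**(iii)** No expert is chosen three times in a row, and expert 0 is never chosen twice in a row. Only the first iteration of a run is ever fined.

*Proof.* The first four iterations choose each expert once. They establish (7) with $(x_1,x_2)=(X,0)$ and respect the regularity bound.

For $4\le n<n_1$, an expert with count $k$ has a higher index than one with count $k+1$, because
$$\sqrt{L_n}\big(k^{-1/2}-(k+1)^{-1/2}\big)\ge\tfrac12n_1^{-3/2}>\eta.$$
The experts are thus chosen in rounds of four. Expert 0 has the strictly largest deficit, so it comes last in every round after the first. This proves (iii) before $n_1$, and all four experts are active at $n_1$.

We continue by induction over the calls of Race and Fine. The hypothesis is that, at each call, the regularity bound has held so far, all experts are active, and all earlier calls have acted as intended. A finite history satisfying the regularity bound extends to a regular history by making all later iterations neutral. So Propositions 3 and 4 apply up to the next fine.

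The deficits compared in any race differ by an odd multiple of $\delta$. By Proposition 4(i), the race ends and returns the expert with the smaller deficit.

At every call of Fine, $b_0-b_3$ is $3\delta$ or $5\delta$, and hence at most 1. By Proposition 4(ii), the opening race raises every $\sqrt{k_g}$ by at least 1. The fine $2\delta\le1$ therefore preserves regularity. The two other waits end, because every expert is chosen infinitely often in a regular history. After the last wait, all experts are active again.

The Increment routine adds 1 to $x_i$ in (7) and leaves the other counter unchanged. In the test routine, Fine$(i)$ makes $b_3-b_i=(2x_i-1)\delta$. So $i$ wins the race exactly when $x_i>0$, and in that case the counter has been decremented. Otherwise the increment restores the value 0. This completes the induction and proves (i) and (ii).

At each $n\ge n_1$, at least three experts are active. Three consecutive choices of one expert would contradict Proposition 3(i), applied to a different active expert.

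Also, $b_1,b_2\le b_3+\delta$ and $b_0\ge b_3+3\delta$ at all times from iteration 4 on. So expert 0 always has the strictly largest deficit, and two consecutive choices of it would contradict Proposition 3(ii). The last part of (iii) holds by the definition of the referee. ∎

### 3.5 Embedding the Referee in an MDP

#### 3.5.1 Construction of the environment

The actions are $0,1,2,3$, and expert $a$ always recommends action $a$. The *base rewards* are $\rho_0=1/2$ and $\rho_1=\rho_2=\rho_3=\lambda$. Except at one special state $\partial$, the MDP is a deterministic automaton with the following rules.

1. It holds an estimate $\hat T$ of the horizon, initially $M$. If the first run ends after fewer than $M$ steps, $\hat T$ becomes the length of that run.
2. It cuts each run into blocks of $\hat T$ steps. At the first step of each block, it passes the action to the referee. If $\hat T\notin B$, the referee uses, in place of $Z$, a machine that halts at once.
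3. In a run of action $a$, each step of the first block pays $\lambda-\gamma$, where $\gamma$ is the referee's output for that block. If the referee had stopped before the run began, these steps pay $\rho_a$ instead. Let $p$ be the total amount by which this block falls short of the base reward.
4. Steps $\hat T+1,\dots,2M$ of the run pay $\rho_a$. Steps $2M+1,\dots,3M$ pay $\rho_a+p/M$, which refunds the shortfall. Step $3M$ leads to $\partial$.

A state of this automaton records the last action, the length of the current run, whether that run is the first, $\hat T$, and the referee's state. It also records a label indicating which payment applied in rule 3.

The state space consists of $\partial$ and all states reachable under these rules from the initial state $s_0$. The MDP starts at $s_0$.

Let $U_a$ consist of $s_0$ and all states other than $\partial$ whose last action is not $a$. At $\partial$, action $a$ pays $\rho_a$. The MDP then stays at $\partial$ with probability $1-1/(3M)$, and otherwise moves to a uniformly random state of $U_a$.

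All rewards are rational and lie in $[\frac14-\eta,\frac34+\eta]\subset[0,1]$. Actions $1,2,3$ never pay more than $\lambda+\eta$.

#### 3.5.2 Proof of Proposition 2

**Part (a).** The construction is computable, since $n_0$ is a single fixed integer. The numbers $X$ and $\varepsilon$ enter only the rewards.

Fix an action $a$. Under $a$, every state reaches $\partial$ within $3M$ steps, and $\partial$ leads to every state of $U_a$. Every remaining state lies partway through a run of $a$, so it is reached from $U_a$ by repeating $a$. The chain is therefore irreducible, and the loop at $\partial$ makes it aperiodic.

For every state $s$,
$$P_a^{3M}(s,\partial)\ge\Big(1-\frac1{3M}\Big)^{3M}\ge\frac14.$$
Coupling two copies of the chain at $\partial$ gives
$$\|P_a^t(s,\cdot)-\mu_a\|_1\le2\Big(\frac34\Big)^{\lfloor t/(3M)\rfloor}\le\frac83\Big(1-\frac1{12M}\Big)^t.$$
So we may take $K_a=32M$.

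Put $h_a=0$ on $U_a\cup\{\partial\}$. At any other state, let $h_a$ be the shortfall incurred so far in the recorded run, minus what has been refunded. Every transition $s\to s'$ under action $a$ then pays exactly
$$\rho_a+h_a(s)-h_a(s').\tag{8}$$
Hence $\bar R^a=\rho_a$, and $h_a$ is a bias function.

We have $H_0=M(\frac14+\eta)$, attained by playing action 0 for $M$ steps from $s_0$. For $a\ne0$ we have $H_a\le M\eta$. All gaps equal $1/4$, so $M\le\tau\le M+8M\eta\le M+\varepsilon$.

**Part (b).** Let $T\le M$. The second iteration chooses a new expert, so the first run has length $T$ and $\hat T=T$.

We claim that the block averages are those of Proposition 5 until expert 0 is first chosen after the referee has stopped. This follows by induction on the iteration, using Proposition 5(iii):

- The first block of a run pays $\lambda-\gamma_n$ per step.
- A second block is neutral and belongs to an expert other than 0. Since $2T\le2M$, it pays the base reward $\lambda$.
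- No run has a third block, so neither the refund nor $\partial$ is reached.

If $T\in B$ and $Z$ does not halt on $X$, the referee never stops. Then $R_n\le1/4$ for all $n$, and $r(n)\ge n/4$.

**Part (c).** If $T>M$, then $T>\tau$ and Proposition 1 applies. In the remaining cases, $T\le M$ and the referee stops.

Let $n_2\ge n_1$ be the first subsequent iteration that chooses expert 0. It is finite for every sequence of tie-breaks, so by König's lemma it is bounded over all such sequences.

From now on the MDP may visit $\partial$, which puts the referee in an arbitrary state. We show that UCB settles on expert 0 regardless.

*Expert 0 is chosen throughout $[n_2,2n_2]$.* A run begins at $n_2$, and its first $3M$ steps pay $1/2$ each. By (8) and $H_0\le3M/8$, its first $t\ge3M$ steps pay at least $t/2-3M/8\ge3t/8$ in total. So, while the run lasts, its first $j$ block averages sum to at least $j(\lambda+1/8)$.

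Write $k=k_0(n_2)$ and $\theta=I_0(n_2)-\lambda$. By (6), $\theta\le1/16$. The quantity $\sqrt{L_nk_0(n)}$ is nondecreasing, so after $j$ blocks of the run,
$$(k+j)\big(I_0(n_2+j)-\lambda\big)\ge k\theta+j/8.$$
For $1\le j\le n_2$, this gives
$$I_0(n_2+j)-I_0(n_2)\ge\frac{j(1/8-\theta)}{k+j}\ge\frac j{32n_2}.$$
Meanwhile, by (6), every other index has risen by at most
$$\sqrt{L_{n_2+j}}-\sqrt{L_{n_2}}\le\frac{cj}{2n_2\sqrt{L_{n_2}}}<\frac j{32n_2}.$$
Expert 0 is therefore chosen again.

*Expert 0 keeps its lead.* For $n\ge2n_2$, let $\nu(n)$ count the iterations in $[n_2,n)$ that choose another expert. We prove by induction that
$$\nu(n)\le3072L_n,\qquad I_0(n)\ge\lambda+\tfrac1{16}.\tag{9}$$

Suppose $e\ne0$ is chosen at some $j\in[2n_2,n)$. Its index is then at least $\lambda+1/16$, while its empirical mean is at most $\lambda+\eta\le\lambda+1/32$. Hence $1\le k_e(j)\le1024L_n$. This proves the first inequality in (9).

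Expert 0 has at most $\nu(n)+1$ runs in $[n_2,n)$. We sum (8) over each run and use $b_0(n_2)\le\sqrt n$ to obtain
$$
\begin{aligned}
S_0(n)-\lambda k_0(n)&\ge-\sqrt n+\frac{n-n_2-\nu(n)}4-(\nu(n)+1)H_0\\
&\ge\frac n8-\sqrt n-M(\nu(n)+1)\ \ge\ \frac n{16}.
\end{aligned}
$$
The last step uses $M\le\sqrt n$ and (6). Since $k_0(n)\le n$, the second inequality in (9) follows.

Finally, (8) and (9) give $r(n)\le n_2+\nu(n)+(\nu(n)+1)H_0=O(\log n)$, uniformly over sample paths. ∎

### 3.6 Comments

In case (b), UCB chooses the best expert in a quarter of all iterations, yet it earns no more than the worst expert's steady-state reward. It never follows the best expert for two consecutive blocks, so it only ever sees that expert warming up.

The environment never observes the UCB statistics. It recovers the sign of a difference of deficits from the sequence of actions alone.

## 4 Consequences

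Throughout this section, the MDPs satisfy the assumptions of Section 3.2.

**Corollary 1 (Undecidability at the threshold).** Fix $T\in\mathbb N$ and a rational $\varepsilon\in(0,1)$. There is one transition kernel with four experts, and a computable sequence of reward tables with $\tau\le T+\varepsilon$, such that for each table either $T$ is sufficient or $r(n)\ge n/4$ for all $n$. No algorithm decides which.

*Proof.* Apply Proposition 2 with $Z=Z_U$ and $B=\{T\}$, and let $X$ vary. ∎

**Corollary 2 (The least horizon is not computable).** Consider any computable rule that returns a sufficient horizon for every MDP with rational data. For each $M\in\mathbb N$, there is an MDP with $\lfloor\tau\rfloor=M$ in which every horizon is sufficient, but on which the rule returns at least $M+1$.

*Proof.* Take $Z=Z_U$ and $B=\{1,\dots,M\}$. The rule must return more than $M$ when the machine does not halt. If it returned at most $M$ on every halting input, it would decide halting. ∎

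Proposition 1 supplies the horizon $\lfloor\tau\rfloor+1$, so this lower bound is attained. In these MDPs $2K_e/\Delta_e=256M$, so the condition of [1] is also optimal in this sense, up to a constant factor.

**Corollary 3 (The possible sets of horizons).** A subset of $\mathbb N$ is the set of sufficient horizons of some MDP if and only if it is cofinite.

*Proof.* Necessity is Proposition 1. For a nonempty finite complement $B$, apply Proposition 2 to a machine that never halts. For an empty complement, use a machine that halts. ∎

In particular, lengthening the horizon can turn logarithmic regret into linear regret.

**Corollary 4 (No computable regret constant).** Fix $T$. No computable function $F$ of the MDP satisfies $\mathbb E[r(n)]\le F\log n$ for all $n\ge2$ whenever $T$ is sufficient.

*Proof.* Given $X$, build the MDP of Corollary 1 and find $n\ge2$ with $F\log n<n/4$. If $Z_U$ halts on $X$, then $\mathbb E[r(n)]<n/4$, so on some path the referee stops before iteration $n$. Each increment or test takes at least one iteration. Hence $Z_U$ halts within $n$ such instructions or not at all, which would decide halting. ∎

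## 5 Conclusion

We asked which constant horizons give UCB logarithmic regret when it selects among experts in an MDP. All horizons above $\tau$ do. Below $\tau$, any set of horizons can fail, and failure is undecidable even with fixed dynamics, four experts and a horizon arbitrarily close to $\tau$.

These are worst-case results about one algorithm. The construction uses exactly balanced, noiseless rewards and a very large constant $n_0$. We make no claim about perturbed environments or about horizons that grow without bound. We have also not determined whether two or three experts suffice for undecidability.

## Appendix A: Proof of Proposition 1

By (1), conditionally on the past, the current state and the choice $e_m=e$, the mean of $R_m$ equals the mean of
$$\bar R^e+\frac{h_e(s_{mT})-h_e(s_{(m+1)T})}T.\tag{10}$$
It is therefore within $H_e/T$ of $\bar R^e$.

Subtract these conditional means from the successive block averages of $e$. The results are martingale differences, each confined to a predictable interval of length 1. By the Azuma–Hoeffding inequality, the sum of the first $k$ of them exceeds $\sqrt{kL_m}$ with probability at most $\exp(-2L_m)\le m^{-4}$. The same bound holds for the lower tail.

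Fix $e\ne e^*$ and $m\ge|\mathcal E|$. By a union bound over $k\le m$, with probability at least $1-2m^{-3}$,
$$I_{e^*}(m)\ge\bar R^*-\frac{H_{e^*}}T,\qquad I_e(m)\le\bar R^e+\frac{H_e}T+2\sqrt{\frac{L_m}{k_e(m)}}.$$
Put $\tilde\Delta_e=\Delta_e-(H_e+H_{e^*})/T>0$. On this event, $e$ can be chosen only if $k_e(m)\le4L_m/\tilde\Delta_e^2$. Since $2\sum_{m\ge2}m^{-3}<1$,
$$\mathbb E[k_e(n)]\le\frac{4L_n}{\tilde\Delta_e^2}+2.$$

The bias terms in (10) telescope along each run. An expert $e\ne e^*$ has at most $k_e(n)$ runs, and $e^*$ has at most $1+\sum_{e\ne e^*}k_e(n)$. Hence
$$\mathbb E[r(n)]\le\frac{H_{e^*}}T+\sum_{e\ne e^*}\Big(\Delta_e+\frac{H_e+H_{e^*}}T\Big)\mathbb E[k_e(n)].$$
Each coefficient in the sum is at most $2\Delta_e$, which gives the stated bound. ∎
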